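# Noisy Comparison Search Pays Only the Repair Dimension of a Smooth Nonconvex Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for an $\varepsilon$-stationary point of an $L$-smooth function on $\mathbb R^d$ with initial gap $\Delta$, using comparisons that are each correct with probability at least $\frac12+p$. We say that the function has *repair dimension* $k$ at radius $\rho$ if, at every point with a large gradient, Gaussian noise of size $\rho/\sqrt k$ per coordinate can be offset by a move of length $\rho$. For $\rho\le\varepsilon/(100L)$, a simple random search then visits an $\varepsilon$-stationary point after $O(k\Delta/(p^2\rho\varepsilon))$ comparisons in expectation. No convexity, active subspace or Hessian rank condition is needed, and the bound is minimax optimal for large $d$.

The repair dimension is $O(m)$ if training in a random $m$-dimensional subspace does not stall near any such point. It is $O(1+\log(1/q))$ if a Gaussian step of the corresponding size improves with probability at least $q$. A small repair dimension is also necessary for descent. On each objective, the search matches the guaranteed progress of every rotation-invariant descent step of short, fixed length, including steps that use exact function values, at $O(p^{-2})$ comparisons per value. Finally, the restriction on $\rho$ cannot be removed: at a larger constant multiple of $\varepsilon/L$, the cost can be $\min\{2^{\Omega(k)},\Omega(d)\}$.

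## 1. Introduction

We consider a function $f:\mathbb R^d\to\mathbb R$ that has an $L$-Lipschitz gradient and is bounded below by $f^\star=\inf f$. The optimizer starts at $\theta^0$, with $f(\theta^0)-f^\star\le\Delta$, and sees only noisy pairwise comparisons. It seeks a point with $\|\nabla f\|\le\varepsilon$. General methods need a number of queries proportional to $d$ (Tang et al., 2024), yet random search fine-tunes models with hundreds of millions of parameters.

The usual explanation is low *intrinsic dimension*. Li et al. (2018) and Aghajanyan et al. (2021) measure it by training in a random subspace and recording the dimension at which training succeeds. El Bakkali El Kadi et al. (2026) observed that the cost of their Noisy-Comparison Random Search (NCRS) follows this measured dimension. Their theory concerns a different quantity, the rank $r$ in an exact ridge representation $f(x)=g(Ax)$. They list approximate ridges and moving subspaces among its limitations.

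Other dimension-free analyses also assume structure. Golovin et al. (2020) assume a latent subspace. Malladi et al. (2023), Yue et al. (2023), Peng et al. (2026) and arXiv:2612.06907 bound the Hessian spectrum. On the measurement side, Larsen et al. (2022) and Cartis et al. (2023) study when a random subspace *contains* a good point.

This leaves two questions. Does the success of subspace training, with no structural assumption, make comparison search cheap on a nonconvex objective? And which property of the objective does a cheap random search actually require? The first question cannot be settled by simulating subspace training, because the restricted objective can have smoothness constant of order $Ld/m$ in dimension $m$. We answer both questions locally, using one quantity.

**Table 1.** Queries needed to reach an $\varepsilon$-stationary point, with $T=L\Delta/\varepsilon^2$.

| Method | Condition on $f$ | Feedback | Complexity |
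|---|---|---|---|
| NCRS | exact ridge of rank $r$ | noisy comparisons | $O(rT/p^2)$ |
| Peng et al. (2026) | positive Hessian eigenvalues sum to at most $LE$ below $f(\theta^0)$ | exact values | $O(ET)$ |
| **Theorem 2.3** | repair dimension $k$ at radius $\varepsilon/(100L)$ | noisy comparisons | $O(kT/p^2)$ |
| **Corollary 3.3(1)** | from each point with $\lVert\nabla f\rVert\ge\varepsilon/2$, training in a random $m$-subspace travels $\Omega(\varepsilon/L)$ | noisy comparisons | $O(mT/p^2)$ |
| **Corollary 3.3(3)** | *signed* Hessian trace at most $LE$ everywhere, $E\ge1$ | noisy comparisons | $O(ET/p^2)$ |

### 1.1 Intrinsic Dimension via Repair of Gaussian Noise

Throughout, $G\sim\mathcal N(0,I_d)$, $W_2$ is the quadratic Wasserstein distance, $C$ denotes absolute constants, and
$$\Omega_\varepsilon=\{x:\|\nabla f(x)\|\ge\varepsilon/2\}.$$

**Definition 1.1.** Let $k\ge1$ be an integer, let $\rho>0$ and $\delta\in\mathbb R$, and put $\sigma=\rho/\sqrt k$. A point $x$ is *$(k,\rho,\delta)$-repairable* if there is a random vector $Y$, defined jointly with $G$, such that
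$$\mathbb E\|Y-(x+\sigma G)\|^2\le\rho^2\qquad\text{and}\qquad \mathbb Ef(Y)\le f(x)-\delta .$$
We call $k$ a *repair dimension of $f$ at radius $\rho$* if every $x\in\Omega_\varepsilon$ is $(k,\rho,-\rho\varepsilon/4)$-repairable.

The first condition says that the law of $Y$ is within $W_2$ distance $\rho$ of $\mathcal N(x,\sigma^2I_d)$. The noise has length about $\rho\sqrt{d/k}$, so for $k\ll d$ only a small part of it may be corrected.

The choice $Y=x$ shows that $d$ is always a repair dimension. For a ridge function of rank $r$, deleting the active part of the noise shows that $r$ is one. In general the repair may depend arbitrarily on $x$ and $G$, and the algorithm never computes it.

### 1.2 Stochastic Sign-Comparison Oracle

We use the uniform-margin model of the NCRS paper.

**Assumption 1.2.** The oracle returns $R(x,y)\in\{-1,+1\}$, independently across calls given the queried pairs. For some $p\in(0,\frac12]$, it returns $\operatorname{sign}(f(x)-f(y))$ with probability at least $\frac12+p$ whenever $f(x)\ne f(y)$.

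The error probability may depend on the pair, and ties may be answered arbitrarily. Our lower bounds use the *symmetric* oracle, which errs with probability exactly $\frac12-p$ and answers ties by a fair coin.

### 1.3 Our Contributions

**(1) A rate without structural assumptions.** A repair dimension $k$ at radius $\rho\le\varepsilon/(100L)$ gives $O(k\Delta/(p^2\rho\varepsilon))$ comparisons (Theorem 2.3). There are no logarithmic factors, and $d$ enters only through the radius of the probes.

**(2) Measurable certificates.** Subspace training and the acceptance rate of random search both bound the repair dimension. So do the signed Hessian trace and approximate ridge structure (Section 3).

**(3) Optimality.** Short rotation-invariant descent steps of fixed length are possible only when the repair dimension is small (Theorem 4.1). The rate is minimax optimal for large $d$ (Theorem 4.2), and it fails at larger radii (Theorem 4.3).

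Several tools are borrowed.

- Averaging signed directions is a standard estimator (Cheng et al., 2020; Cai et al., 2022).
- The Moreau envelope as a potential is due to Davis and Drusvyatskiy (2019).
- We use the transport inequality of Talagrand (1996), and Lemma 3.1 adapts a reflection argument of Schechtman (2006) to transport distances.
- The lower bounds use hidden rotations (Nemirovski and Yudin, 1983), information bounds as in Jamieson et al. (2012), and the quadratics of Peng et al. (2026).

## 2. Uniform-Margin Oracle: Analysis of Averaged-Comparison Random Search

**Averaged-Comparison Random Search.** The method asks the same questions as NCRS. It averages the signed directions and always moves, even when the move increases $f$.

> **Algorithm 1 (ACRS).** Input: $\theta^0,k,\rho$. Set $n=16k$ and $\nu=10^{-7}\varepsilon/(Ld)$, and let $V$ be the least odd integer with $V\ge4/p^2$.
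>
> For $t=0,1,\dots$:
> 1. Draw independent $s_1,\dots,s_n\sim\mathcal N(0,I_d)$.
> 2. Let $b_i$ be the majority of $V$ calls to $R(\theta^t,\theta^t+\nu s_i)$.
> 3. Set $\theta^{t+1}=\theta^t+\frac{4\rho}{n}\sum_{i=1}^n b_is_i$.

An iteration uses at most $72k/p^2$ comparisons.

**A step is a drift plus Gaussian noise.** A sign changes the law of a Gaussian vector by at most one bit. By transport, the update is therefore close to an exactly Gaussian one, whatever the pattern of oracle errors.

**Lemma 2.1.** Given $\theta^t=\theta$, the next iterate can be written as
$$\theta^{t+1}=\theta+4\rho\mu+\sigma G+e,$$
where $\sigma=\rho/\sqrt k$, the vector $\mu$ is deterministic with $\|\mu\|\le0.8$, $\mathbb Ee=0$, and $\mathbb E\|e\|^2\le(1.2\rho)^2$. If $\|\nabla f(\theta)\|>\varepsilon$, then
$$\Big\|\mu+\sqrt{2/\pi}\,\frac{\nabla f(\theta)}{\|\nabla f(\theta)\|}\Big\|\le0.1 .$$

**The potential.** The noise can raise $f$ by much more than the drift lowers it. We therefore track
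$$F(\theta)=\min_y\{f(y)+L\|\theta-y\|^2\},$$
which charges little for being close to a good point. The function being minimized is strongly convex, so it has a unique minimizer $\hat\theta$. Also $f^\star\le F\le f$.

**Lemma 2.2.** Let $\rho\le\varepsilon/(100L)$. If $\|\nabla f(\theta)\|>\varepsilon$, then $\hat\theta\in\Omega_\varepsilon$. For any $\theta$ such that $\hat\theta$ is $(k,\rho,\delta)$-repairable,
$$
\mathbb E[F(\theta^{t+1})\mid\theta^t=\theta]-F(\theta)\le-\delta+
\begin{cases}0.3\rho\varepsilon-0.9\rho\|\nabla f(\theta)\|,&\|\nabla f(\theta)\|>\varepsilon,\\ 8.7\rho\varepsilon,&\text{otherwise.}\end{cases}
$$

Summing this inequality gives the main result. Let $\tau=\inf\{t:\|\nabla f(\theta^t)\|\le\varepsilon\}$.

**Theorem 2.3.** Let $f$ be $L$-smooth and bounded below, let Assumption 1.2 hold, and let $\rho\le\varepsilon/(100L)$.

1. If every point of $\Omega_\varepsilon$ is $(k,\rho,\delta)$-repairable with $\delta\ge-\rho\varepsilon/4$, then
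$$\mathbb E\tau\le\frac{\Delta}{\delta+0.6\rho\varepsilon}.$$
In particular, if $k$ is a repair dimension at radius $\rho$, then ACRS visits an $\varepsilon$-stationary point after at most
$$\frac{216\,k\Delta}{p^2\rho\varepsilon}$$
comparisons in expectation.
2. If every point of $\mathbb R^d$ is $(k,\rho,-\rho\varepsilon/4)$-repairable and $T\ge\Delta/(\rho\varepsilon)$, then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|\le13\varepsilon .$$

**Remark 2.4.** Take a ridge function of rank $r$, with $k=r$ and $\rho=\varepsilon/(100L)$. After rescaling $\varepsilon$, part 2 recovers the NCRS bound $O(rL\Delta/(p^2\varepsilon^2))$ in the same averaged form.

## 3. Bounding the Repair Dimension

**Choosing a point in a random subspace.** A trained point can depend on its subspace in a complicated way. The next lemma shows that this dependence costs only $O(\sqrt m)$ in transport distance.

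**Lemma 3.1.** There is an absolute integer constant $C_1$ with the following property. Let $Z\in\mathbb R^{d\times m}$ have independent standard Gaussian entries. Let $w$ be any random unit vector in $\mathbb R^m$, and let $\mathcal E$ be any event of probability at least $1/4$. Both may depend on $Z$. Then
$$W_2\big(\operatorname{Law}(Zw\mid\mathcal E),\ \mathcal N(0,I_d)\big)\le C_1\sqrt m .$$

From now on, $S\in\mathbb R^{d\times m}$ has independent $\mathcal N(0,1/m)$ entries. With this scaling $\mathbb E\|S^\top g\|^2=\|g\|^2$. Hence unit distances in subspace coordinates and in the full space give comparable first-order decrease.

**Proposition 3.2.** Let $\sigma=\rho/\sqrt k$. A point $x$ is $(k,\rho,-\rho\varepsilon/4)$-repairable in each of the following cases.

- **(a)** We have $k=C_1^2m$, and with probability at least $1/2$ some $w$ with $\|w\|=\rho/C_1$ satisfies $f(x+Sw)\le f(x)$.
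- **(b)** We have $\Pr(f(x+\sigma G)\le f(x))\ge e^{-k/2}$.
- **(c)** We have $\operatorname{tr}\nabla^2f\le H$ almost everywhere, and $k\ge2H\rho/\varepsilon$.
- **(d)** For an orthogonal projector $\Pi$ of rank at most $k$, either $\|(I-\Pi)\nabla f\|\le\frac\varepsilon4\sqrt{k/d}$ everywhere, or $\sup|f-g\circ\Pi|\le\rho\varepsilon/8$ for some function $g$.

**Corollary 3.3.** Let $f$ be $L$-smooth and bounded below, and let Assumption 1.2 hold. With suitable $k$ and $\rho$, the expected number of comparisons before ACRS visits an $\varepsilon$-stationary point is bounded as follows.

1. **Subspace training.** Suppose that for every $x\in\Omega_\varepsilon$, with probability at least $1/2$, gradient flow on $w\mapsto f(x+Sw)$ from $w=0$ reaches $\|w\|=\ell$. Then the number is
$$O\Big(\frac{m\Delta}{p^2\varepsilon}\max\Big\{\frac1\ell,\frac L\varepsilon\Big\}\Big).$$
Any other continuous path along which the value stays at most $f(x)$ may replace gradient flow.
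2. **Acceptance rate.** Suppose that $\Pr(f(x+\sigma G)\le f(x))\ge q>0$ on $\Omega_\varepsilon$, and put $k=\max\{1,\lceil2\log(1/q)\rceil\}$. If $\sigma\sqrt k\le\varepsilon/(100L)$, the number is $O(\sqrt k\,\Delta/(p^2\sigma\varepsilon))$.
3. **Signed trace.** If $\operatorname{tr}\nabla^2f\le H$ almost everywhere, with $H\ge0$, the number is $O((H+L)\Delta/(p^2\varepsilon^2))$.
4. **Approximate ridges.** Let $\Pi$ have rank $r\ge1$. If $\|(I-\Pi)\nabla f\|\le\eta$ everywhere, the number is $O((r+d\eta^2/\varepsilon^2)L\Delta/(p^2\varepsilon^2))$. If $\sup|f-g\circ\Pi|\le\varepsilon^2/(800L)$, it is $O(rL\Delta/(p^2\varepsilon^2))$.

**Remark 3.4.** Full-space gradient flow from $\Omega_\varepsilon$ cannot stall within distance $\varepsilon/(2L)$. For $\ell$ of order $\varepsilon/L$, part 1 asks only that subspace training cover a fixed fraction of this distance.

In part 2, noiseless NCRS spends $1/q$ comparisons on average to leave a point with acceptance rate $q$. An ACRS iteration spends $O((1+\log(1/q))/p^2)$.

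Part 3 covers Hessians of rank at most $r$ whose range moves arbitrarily. It also lets negative curvature cancel positive curvature.

**Remark 3.5 (Ridge and spectral conditions can miss a small repair dimension).** Add $\frac bd\sum_i\cos(\omega x_i)$ to an $(L/2)$-smooth ridge function of rank $r$, where $b=\rho\varepsilon/8$ and $\omega^2=Ld/(2b)$. The result is $L$-smooth and has repair dimension $r$ by (d). At the minima of the added term, however, its Hessian trace is at least $L(d-r)/2$. The ridge and spectral bounds then give a cost of order $d$.

## 4. Optimality of the Repair Dimension

**Competing step rules.** A *step rule at $x$* is a randomized procedure that knows $f$ and $x$. It has oracle access to $v\mapsto f(x+Uv)$ for a hidden, uniformly random orthogonal matrix $U$. It makes at most $N$ adaptive queries and returns $v$, and the new point is $x+Uv$. This includes every procedure that treats all directions alike, however well it is tuned to $f$.

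Put $I=N+1$ if the queries are exact function values. Put $I=1+p^2N$ if they are comparisons from the symmetric oracle. The rule has *scale $\sigma$* if
$$\Pr(v\ne0)\ge\tfrac14\qquad\text{and}\qquad\mathbb E\big[(\|v\|-\sigma\sqrt d)^2\mid v\neq0\big]\le8\sigma^2I .$$
For example, an NCRS step of size $\sigma$ has scale $\sigma$ whenever it is accepted with probability at least $1/4$.

**Theorem 4.1 (Necessity on each objective).** There is an absolute constant $C_2$ with the following property. Let $f$ be $L$-smooth and bounded below. Suppose that for some $N$, $\sigma$ and $\delta>0$, every $x\in\Omega_\varepsilon$ admits a step rule of scale $\sigma$ with
$$\mathbb Ef(x+Uv)\le f(x)-\delta .$$
Put $k=\lceil C_2I\rceil$ and $\rho=\sigma\sqrt k$. Then every point of $\Omega_\varepsilon$ is $(k,\rho,\delta)$-repairable.

If also $\rho\le\varepsilon/(100L)$, then ACRS satisfies $\mathbb E\tau\le\Delta/\delta$ and uses $O(I/p^2)$ comparisons per iteration.

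The competing rule guarantees the same bound of $\Delta/\delta$ steps. Against a rule with $N$ noisy comparisons, ACRS uses $O(N+p^{-2})$ comparisons per step. Against a rule with $N\ge1$ exact values, it uses $O(N/p^2)$. It needs the parameters of the rule, but not the rule itself.

**Theorem 4.2 (Minimax optimality).** Let $\Delta\ge2\varepsilon^2/L$, $\rho\le\varepsilon/(100L)$ and $k\ge1$. Put $D=\lfloor k\Delta/(4\rho\varepsilon)\rfloor$, and let $d\ge D$. Consider the $L$-smooth functions with initial gap at most $\Delta$ and repair dimension $k$ at radius $\rho$.

Suppose an algorithm makes at most $N$ calls to the symmetric oracle and returns at most $40D$ points. Suppose that on every such function, one of these points is $\varepsilon$-stationary with probability at least $2/3$. Then $N\ge D/(36p^2)$.

By Markov's inequality, ACRS achieves this guarantee with $O(D/p^2)$ comparisons by returning its first $\lfloor9\Delta/(\rho\varepsilon)\rfloor+1\le40D$ iterates.

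**The radius must be small.** Good points at a slightly longer range do not help, even when random subspaces contain them.

**Theorem 4.3.** There is an absolute constant $C_3$ with the following property. For all $L,\varepsilon>0$, $r\ge4$ and $d\ge\max\{2r,80\}$, there are a radius $\rho\le C_3\varepsilon/L$ and a family of $L$-smooth functions with $\sup f-f^\star\le C_3\varepsilon^2/L$ such that the following hold for $k=6r$.

1. For every member and every $x$,
$$\Pr\big(f(x+\rho G/\sqrt k)=f^\star\big)\ge e^{-k/2}.$$
Hence $k$ is a repair dimension at radius $\rho$. Moreover, a random $r$-dimensional subspace through $x$ almost surely contains a global minimizer.
2. Let an algorithm make at most $N\le\min\{2^r/16,\,d/32\}$ noiseless comparisons and return at most $N+1$ points. On some member, with probability at least $1/2$, none of these points is $\varepsilon$-stationary.

## 5. Limitations and Conclusion

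**Limitations.** ACRS takes $k$ and $\rho$ as inputs. Its probe radius shrinks with $d$, so the analysis relies on the uniform margin and does not cover gap-dependent noise. Under a hypothesis on $\Omega_\varepsilon$ alone, it visits a stationary point without identifying it.

The subspace condition is required at every point of $\Omega_\varepsilon$, whereas published measurements start from one initialization. Our trace condition is global, whereas that of Peng et al. (2026) is imposed only on the initial sublevel set. Theorem 4.1 does not cover long steps, step lengths that vary with $x$, or information carried between steps.

**Conclusion.** On a smooth nonconvex objective, comparison search is cheap when Gaussian noise can be offset by a short move. Short rotation-invariant descent steps of fixed length require this property. Subspace training, acceptance rates, Hessian traces and ridge structure are four ways to certify it.

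## Appendix A. Preliminaries

Write $\gamma=\mathcal N(0,I_d)$. We use three published facts.

- **(F1)** (Talagrand, 1996.) Every probability measure $\pi$ on $\mathbb R^d$ satisfies $W_2^2(\pi,\gamma)\le2\,\mathrm{KL}(\pi\|\gamma)$.
- **(F2)** (Davidson and Szarek, 2001.) Let $m\le d$. With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $d\times m$ matrix are within $\sqrt m+t$ of $\sqrt d$.
- **(F3)** (Ball, 1997.) For $u$ uniform on the unit sphere of $\mathbb R^D$ and $0\le t<1$, $\Pr(u_1\ge t)\le e^{-Dt^2/2}$.

**Lemma A.1.** Let an algorithm make at most $N$ calls to the symmetric oracle for a random objective. Let $\mathbf P$ be the joint law of the objective's hidden parameter, the algorithm's seed and the answers. Let $\mathbf Q$ be the corresponding law when all answers are fair coins. For every event $\mathcal E$ with $\mathbf P(\mathcal E)>0$,
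$$\log\frac1{\mathbf Q(\mathcal E)}\le\mathrm{KL}\big(\mathbf P(\cdot\mid\mathcal E)\,\big\|\,\mathbf Q\big)\le\frac{4p^2N+\log2}{\mathbf P(\mathcal E)}.$$

*Proof.* Each answer contributes at most $\log(1+4p^2)\le4p^2$ to the chain rule, so $\mathrm{KL}(\mathbf P\|\mathbf Q)\le4p^2N$. Put $a=\mathbf P(\mathcal E)$, and let $h$ be the binary entropy. Then
$$\mathrm{KL}(\mathbf P\|\mathbf Q)=a\,\mathrm{KL}(\mathbf P(\cdot\mid\mathcal E)\|\mathbf Q)+(1-a)\,\mathrm{KL}(\mathbf P(\cdot\mid\mathcal E^c)\|\mathbf Q)-h(a).$$
Since $h\le\log2$, the second inequality follows. The first is data processing applied to the indicator of $\mathcal E$. ∎

## Appendix B. Convergence Analysis of ACRS

**Proof of Lemma 2.1.** Given $\theta$, the vectors $b_is_i$ are independent and identically distributed. Let $\mu$ be their mean. For each unit vector $u$,
$$\langle u,\mu\rangle\le\mathbb E|\langle u,s_1\rangle|=\sqrt{2/\pi}\le0.8 .$$

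For each Borel set $A$, we have $\Pr(b_is_i\in A)\le\gamma(A)+\gamma(-A)=2\gamma(A)$. So the law of $b_is_i$ has divergence at most $\log2$ from $\gamma$. By (F1), we can couple $b_is_i$ with $\xi_i\sim\gamma$, independently over $i$, so that $\mathbb E\|b_is_i-\xi_i\|^2\le2\log2$.

The vectors $e_i=b_is_i-\xi_i-\mu$ are independent and centered, with $\mathbb E\|e_i\|^2\le2\log2$. Since $4\rho/n=\sigma/\sqrt n$, the decomposition holds with
$$G=\frac1{\sqrt n}\sum_i\xi_i,\qquad e=\frac{\sigma}{\sqrt n}\sum_ie_i,\qquad\mathbb E\|e\|^2\le2\sigma^2\log2\le(1.2\rho)^2 .$$

Now let $\|\nabla f(\theta)\|>\varepsilon$, and let $\hat g$ be the unit gradient. By smoothness, $f(\theta)-f(\theta+\nu s)$ is nonzero and has the sign of $-\langle\hat g,s\rangle$ unless
$$|\langle\hat g,s\rangle|\le\frac{L\nu\|s\|^2}{2\varepsilon}=\frac{10^{-7}\|s\|^2}{2d}.$$
This exception has probability at most
$$\Pr(|\langle\hat g,s\rangle|\le10^{-3})+\Pr(\|s\|^2\ge2\cdot10^4d)\le8.5\cdot10^{-4}.$$

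On a pair that is not tied, Hoeffding's inequality bounds the error probability of the majority by $e^{-2p^2V}\le e^{-8}$. Hence $b_1\ne-\operatorname{sign}\langle\hat g,s_1\rangle$ with probability at most $1/400$.

We have $\mathbb E[\operatorname{sign}\langle\hat g,s_1\rangle\,s_1]=\sqrt{2/\pi}\,\hat g$. By Cauchy–Schwarz, for every unit vector $u$,
$$\big\langle u,\mu+\sqrt{2/\pi}\,\hat g\big\rangle=\mathbb E\big[(b_1+\operatorname{sign}\langle\hat g,s_1\rangle)\langle u,s_1\rangle\big]\le2\sqrt{1/400}=0.1 .\qquad∎$$

**Proof of Lemma 2.2.** Put $g=\nabla f(\hat\theta)$. Optimality of $\hat\theta$ gives $g=2L(\theta-\hat\theta)$, so smoothness gives $\|\nabla f(\theta)-g\|\le\|g\|/2$. Therefore
$$\tfrac12\|g\|\le\|\nabla f(\theta)\|\le\tfrac32\|g\|,$$
and for $g\ne0$ the angle between $g$ and $\nabla f(\theta)$ is at most $30^\circ$. In particular, $\|\nabla f(\theta)\|>\varepsilon$ implies $\hat\theta\in\Omega_\varepsilon$.

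Take $G$ from Lemma 2.1. Draw the repair $Y$ of $\hat\theta$ from its conditional law given $G$, and put $a=Y-\hat\theta-\sigma G$. Then $\mathbb E\|a\|^2\le\rho^2$. The Gaussian term cancels in the difference
$$\theta^{t+1}-Y=(\theta-\hat\theta)+(4\rho\mu+e-a).$$

Use $Y$ as a candidate in the definition of $F(\theta^{t+1})$ and expand the square:
$$
\begin{aligned}
\mathbb EF(\theta^{t+1})&\le\mathbb Ef(Y)+L\|\theta-\hat\theta\|^2+\langle g,4\rho\mu-\mathbb Ea\rangle+L\,\mathbb E\|4\rho\mu+e-a\|^2\\
&\le F(\theta)-\delta+4\rho\langle g,\mu\rangle+\rho\|g\|+L(3.2+1.2+1)^2\rho^2 .
\end{aligned}
$$
The last term is at most $30L\rho^2\le0.3\rho\varepsilon$.

If $\|\nabla f(\theta)\|>\varepsilon$, Lemma 2.1 and the angle bound give
$$\langle g,\mu\rangle\le-\Big(\sqrt{\tfrac2\pi}\cdot\tfrac{\sqrt3}2-0.1\Big)\|g\|\le-0.59\|g\|.$$
Thus $4\langle g,\mu\rangle+\|g\|\le-1.36\|g\|\le-0.9\|\nabla f(\theta)\|$.

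Otherwise $\|g\|\le2\varepsilon$, and $4\langle g,\mu\rangle+\|g\|\le4.2\|g\|\le8.4\varepsilon$. ∎

**Proof of Theorem 2.3.** On the event $\{t<\tau\}$, Lemma 2.2 shows that $F$ decreases in conditional expectation by at least $\delta+0.6\rho\varepsilon>0$. Since $F(\theta^0)\le f(\theta^0)$ and $F\ge f^\star$, summing gives
$$(\delta+0.6\rho\varepsilon)\,\mathbb E\min\{\tau,T\}\le\Delta\qquad\text{for all }T.$$
Let $T\to\infty$. For $\delta=-\rho\varepsilon/4$ we obtain $\mathbb E\tau\le3\Delta/(\rho\varepsilon)$, and each iteration costs at most $72k/p^2$ comparisons.

For part 2, take $\delta=-\rho\varepsilon/4$. Both cases of Lemma 2.2 bound the expected change of $F$ by $9.85\rho\varepsilon-0.9\rho\|\nabla f(\theta^t)\|$. Summing gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|\le\frac{\Delta}{0.9\rho T}+11\varepsilon\le13\varepsilon .\qquad∎$$

## Appendix C. Proofs of the Certificates

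**Proof of Lemma 3.1.**

*One link.* Fix distinct unit vectors $a,b\in\mathbb R^m$ and an event $\mathcal A$ of positive probability. Put
$$X=\frac{Z(a+b)}2,\qquad X'=\frac{Z(a-b)}{\|a-b\|},\qquad t=\frac{\|a-b\|}2 .$$
Since $a+b\perp a-b$, the vectors $X$ and $X'$ are independent. Also $X'\sim\gamma$, $Za=X+tX'$ and $Zb=X-tX'$.

Given $\mathcal A$, the pair $(X,X')$ has density at most $1/\Pr(\mathcal A)$ with respect to its unconditional law. Let $\pi$ be the law of $X$ given $\mathcal A$, and let $\kappa_x$ be the law of $X'$ given $\mathcal A$ and $X=x$. The chain rule and (F1) give
$$\int W_2^2(\kappa_x,\gamma)\,\pi(dx)\le2\log\frac1{\Pr(\mathcal A)} .$$

Because $\gamma$ is symmetric, the conditional laws of both $Za$ and $Zb$ are within $t\sqrt{2\log(1/\Pr(\mathcal A))}$ of the same measure $\pi*\mathcal N(0,t^2I_d)$. Hence
$$W_2^2\big(\operatorname{Law}(Za\mid\mathcal A),\operatorname{Law}(Zb\mid\mathcal A)\big)\le2\|a-b\|^2\log\frac1{\Pr(\mathcal A)} .\tag{1}$$
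This is trivial when $a=b$.

*Chaining.* Let $w_0$ be a fixed unit vector. For $j\ge1$, let $w_j$ be a nearest point to $w$ in a $2^{-j}$-net of the unit sphere with at most $(3\cdot2^j)^m$ points. Then $\|w_j-w_{j-1}\|\le2^{2-j}$.

Apply (1) on each event $\mathcal A_{ab}=\mathcal E\cap\{w_{j-1}=a,\ w_j=b\}$. Mix the resulting couplings with weights $\Pr(\mathcal A_{ab}\mid\mathcal E)$. Entropy is at most the logarithm of the number of pairs, so
$$W_2^2\big(\operatorname{Law}(Zw_{j-1}\mid\mathcal E),\operatorname{Law}(Zw_j\mid\mathcal E)\big)\le2\cdot4^{2-j}\big(\log4+2m\log(3\cdot2^j)\big).$$
The square roots of these bounds sum to at most $C\sqrt m$.

By (F1), $\operatorname{Law}(Zw_0\mid\mathcal E)$ is within $\sqrt{2\log4}$ of $\gamma$. Finally, $Zw_j\to Zw$ in $L^2$. The triangle inequality completes the proof. ∎

**Proof of Proposition 3.2.**

(a) Let $\mathcal E$ be the stated event, and choose $w$ measurably on it. Then $Sw=\sigma Zw/\|w\|$, where $Z=\sqrt m\,S$ is standard Gaussian. Let $Y$ have the law of $x+Sw$ given $\mathcal E$. Then $f(Y)\le f(x)$, and Lemma 3.1 bounds its distance from $\mathcal N(x,\sigma^2I_d)$ by $\sigma C_1\sqrt m=\rho$.

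(b) Let $Y$ have the law of $x+\sigma G$ conditioned on $f(x+\sigma G)\le f(x)$. Its divergence from $\mathcal N(x,\sigma^2I_d)$ is at most $k/2$. By (F1), the distance is at most $\sigma\sqrt k=\rho$.

(c) Take $Y=x+\sigma G$. Since $\nabla f$ is Lipschitz, Gaussian integration by parts gives, for $t>0$,
$$\frac d{dt}\mathbb Ef(x+\sqrt t\,G)=\tfrac12\mathbb E\operatorname{tr}\nabla^2f(x+\sqrt t\,G).$$
Hence $\mathbb Ef(Y)-f(x)\le H\sigma^2/2\le\rho\varepsilon/4$.

(d) Take $Y=x+\sigma(I-\Pi)G$. The repair has mean square $\sigma^2\operatorname{rank}\Pi\le\rho^2$. In the first case,
$$\mathbb Ef(Y)-f(x)\le\tfrac\varepsilon4\sqrt{k/d}\cdot\sigma\sqrt d=\rho\varepsilon/4 .$$
In the second case $\Pi Y=\Pi x$, so $f(Y)-f(x)\le2\cdot\rho\varepsilon/8$. ∎

**Proof of Corollary 3.3.** For part 1, take $k=C_1^2m$ and $\rho=\min\{\ell,\varepsilon/(100L)\}$. A continuous path that reaches radius $\ell$ crosses the sphere of radius $\rho/C_1$, so (a) applies.

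Part 2 is (b) with $\rho=\sigma\sqrt k$.

For parts 3 and 4, take $\rho=\varepsilon/(100L)$. Apply (c) with $k=\max\{1,\lceil H/(50L)\rceil\}$. Apply (d) with $k=\max\{r,\lceil16d\eta^2/\varepsilon^2\rceil\}$ or with $k=r$.

In each case Theorem 2.3 gives the bound. ∎

## Appendix D. Proofs of Optimality

**Proof of Theorem 4.1.** Fix $x\in\Omega_\varepsilon$, and let $\mathcal E=\{v\ne0\}$. Put $u=Uv/\|v\|$ on $\mathcal E$, and $u=Ue_1$ otherwise. We first show that
$$W_2\big(\operatorname{Law}(\sqrt d\,u\mid\mathcal E),\gamma\big)\le C\sqrt I .\tag{2}$$

*Comparisons.* Under the law $\mathbf Q$ of Lemma A.1, $v$ is independent of $U$, so $u$ is uniform on the sphere. Let $\chi$ be an independent copy of $\|G\|$. Then $\chi u\sim\gamma$ under $\mathbf Q$.

Lemma A.1 and data processing give
$$\mathrm{KL}(\operatorname{Law}(\chi u\mid\mathcal E)\|\gamma)\le4(4p^2N+\log2)\le16I .$$
Also $\mathbb E(\chi-\sqrt d)^2\le\mathbb E(\chi^2-d)^2/d=2$. Now (F1) gives (2).

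*Exact values.* Let $m=\min\{N+1,d\}$. Apply Gram–Schmidt to the queries followed by the output, and extend the result by a fixed rule to orthonormal vectors $q_1,\dots,q_m$.

The vector $q_j$ is determined by the seed and by $Uq_1,\dots,Uq_{j-1}$, because all answers seen before it is chosen concern points in the span of $q_1,\dots,q_{j-1}$. Given this information, $Uq_j$ is uniform on the unit sphere orthogonal to the earlier images. Thus $B=(Uq_1,\dots,Uq_m)$ is a uniformly random orthonormal frame. On $\mathcal E$ we have $u=Bw$ for some unit vector $w$.

Let $Z'$ be an independent standard Gaussian $d\times m$ matrix, and put $M=(Z'^\top Z')^{1/2}$. By the polar decomposition, $Z=BM$ is standard Gaussian. By (F2),
$$\mathbb E\big[\|Zw-\sqrt d\,Bw\|^2\mid\mathcal E\big]\le4\,\mathbb E\|M-\sqrt d\,I_m\|_{\rm op}^2\le Cm .$$
Lemma 3.1 now gives (2).

*Conclusion.* Let $Y$ have the law of $x+Uv$ given $\mathcal E$. The rule does not move outside $\mathcal E$, so
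$$\mathbb Ef(Y)\le f(x)-\delta/\Pr(\mathcal E)\le f(x)-\delta .$$
The scale condition gives $\mathbb E[\|Uv-\sigma\sqrt d\,u\|^2\mid\mathcal E]\le8\sigma^2I$. Together with (2), this puts the law of $Y$ within $\sigma\sqrt{C_2I}\le\rho$ of $\mathcal N(x,\sigma^2I_d)$, for a suitable $C_2$. The last claim of the theorem follows from Theorem 2.3. ∎

**Proof of Theorem 4.2.** The hypotheses give $D\ge50$. Translate so that $\theta^0=0$. Let $x'$ denote the first $D$ coordinates of $x$, and put
$$f_v(x)=\frac\lambda2\|x'-v\|^2,\qquad\lambda=\frac{2\varepsilon^2}\Delta\le L,$$
where $v$ is uniform on the sphere of radius $\Delta/\varepsilon$ in $\mathbb R^D$.

The initial gap is $\Delta$. The Hessian trace is $\lambda D\le k\varepsilon/(2\rho)$. So $k$ is a repair dimension at radius $\rho$, by Proposition 3.2(c).

A point $x$ is $\varepsilon$-stationary exactly when $\|x'-v\|\le\|v\|/2$. This forces $v$ to lie within $30^\circ$ of $x'$. Under $\mathbf Q$, the returned points are independent of $v$. By (F3), the success event $\mathcal E$ therefore satisfies
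$$\mathbf Q(\mathcal E)\le40De^{-3D/8}\le e^{-5D/24}.$$
Since $\mathbf P(\mathcal E)\ge2/3$, Lemma A.1 gives $4p^2N\ge5D/36-\log2\ge D/9$. ∎

**Proof of Theorem 4.3.** It suffices to treat $\varepsilon=1/2$ with $L$ an absolute constant. The general case follows by rescaling $f$ and $x$. Write $x=(y,z)\in\mathbb R^r\times\mathbb R^D$, where $D=d-r\ge\max\{d/2,40\}$.

*Construction.* Take a maximal $8$-separated subset of the torus $\mathbb R^r/16\mathbb Z^r$, and let $\mathcal Z\subset\mathbb R^r$ be its periodic lift. Every point is within distance $8$ of $\mathcal Z$. The open balls of radius $4$ about $\mathcal Z$ are disjoint, so the balls of radius $2$ cover at most a fraction $2^{-r}$ of the torus.

Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $c\in[0,16]^r$ and $\beta\in\{0,1\}^D$, define
$$
\phi_\beta(z)=2+\frac1D\sum_{i=1}^D\cos\Big(\sqrt D\,z_i+\frac{\pi\beta_i}2\Big),\qquad
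f_{c,\beta}(y,z)=\psi\big(\operatorname{dist}(y-c,\mathcal Z)\big)\,\phi_\beta(z).
$$

Both factors, their gradients and their Hessians are bounded in norm by absolute constants. For the first factor, this holds because it is radial and nonconstant only on disjoint annuli with radii between $1$ and $2$. Hence $f_{c,\beta}$ is $L$-smooth for an absolute $L$. It takes values in $[0,3]$, and $f^\star=0$.

*Part 1.* Let $\sigma=8/\sqrt r$, so that $\rho=\sigma\sqrt k=8\sqrt6$. For every $y$, there is a unit ball in $\mathbb R^r$, centered within distance $8$ of $y$, on which the first factor vanishes. A unit ball has volume at least $(2/\sqrt r)^r$. Therefore
$$\Pr(f_{c,\beta}(x+\sigma G)=0)\ge\Big(\frac2{\sqrt r}\Big)^r(2\pi\sigma^2)^{-r/2}e^{-81/(2\sigma^2)}\ge e^{-3r}.$$
Proposition 3.2(b) shows that $k$ is a repair dimension.

A random $r$-dimensional subspace almost surely projects onto all of $\mathbb R^r$. Its translate through $x$ therefore contains a zero of $f_{c,\beta}$.

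*Part 2.* Draw $c$ and $\beta$ uniformly and independently, and break ties by a fixed rule. First run the algorithm on the objective $(y,z)\mapsto\phi_\beta(z)$. This run is independent of $c$, and it queries or returns at most $3N+1$ points.

With probability at least $1-(3N+1)2^{-r}\ge3/4$, all these points satisfy $\operatorname{dist}(y-c,\mathcal Z)>2$. On that event, the run on $f_{c,\beta}$ is identical, and the two objectives have the same gradients at the returned points.

For fixed $z$,
$$\|\nabla\phi_\beta(z)\|^2=\frac1D\sum_i\sin^2\Big(\sqrt D\,z_i+\frac{\pi\beta_i}2\Big)$$
is an average of independent $[0,1]$-valued variables with mean $1/2$. By Hoeffding's inequality, it is at most $1/4$ with probability at most $e^{-D/8}$.

Given the seed, the run on $\phi_\beta$ has at most $2^N$ transcripts. It therefore has at most $(N+1)2^N\le4^N$ possible output points. Since $N\le D/16$ and $D\ge40$, one of them is $\varepsilon$-stationary for $\phi_\beta$ with probability at most
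$$4^{D/16}e^{-D/8}\le1/4 .$$

The success probability, averaged over $c$ and $\beta$, is thus at most $1/2$. So it is at most $1/2$ on some member of the family. ∎
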